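# How Accurate Can Semiparametric Inference Be with a Non-Smooth Criterion Function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best polynomial rate at which a studentized estimator can approach normality, uniformly over a model. For a bounded scalar parameter in any i.i.d. model, and with randomization allowed, we show that this is exactly a question about bias. We then consider bounded, strongly identified, possibly discontinuous moment conditions that depend on a nonparametric conditional mean. We give an explicit exponent $\kappa$, determined by the covariate dimension and four smoothness indices. If $\kappa>0$, every exponent below $\kappa$ is attained by a randomized estimator with the usual influence function. For the hit rate, and for a second criterion that covers every degree of non-smoothness considered, no root-$n$ one-sided confidence bound has a better exponent of coverage error. For these criteria, uniform root-$n$ estimation is impossible if $\kappa<0$.

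## 1 Introduction

This paper concerns the accuracy of inference about a finite dimensional parameter when a nonparametric regression appears inside a non-smooth moment function. Chen, Linton and Van Keilegom (2002), henceforth CLV, gave conditions under which the plug-in estimator is asymptotically normal, building on Pakes and Pollard (1989) and Newey (1994). We ask how small the error in the normal approximation can be made by any method.

The leading example is the hit rate $\Pr[p_L\le h_o(X)\le p_U]$, where $p_L$ and $p_U$ are bid and ask quotes and $h_o$ is the regression of their mid-point on $X$. Other examples are quantiles of regression errors, and quantile regressions in which one regressor is an unobserved conditional expectation.

CLV raise two issues that their limit theorem does not settle. One is whether higher order accuracy gives a reason to smooth the criterion. The other is a trade-off in their sufficient conditions: a rougher criterion calls for a smoother nuisance function. To assess either, one needs to know what is attainable.

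For finite dimensional quantile models, Horowitz (1998), Whang (2006) and Kaplan and Sun (2017) obtain refinements by smoothing and Edgeworth expansion. For particular smooth semiparametric estimators, higher order theory is given by Linton (1995) and Nishiyama and Robinson (2005), among others. Minimax coverage error was studied by Hall and Jing (1995) for a location problem, and by Calonico, Cattaneo and Farrell (2022) within a class of local polynomial Wald intervals. Cross-fitting (Chernozhukov et al., 2018) and higher order influence functions (Robins et al., 2008, 2009) weaken the conditions for first order validity. None of these works identifies the best accuracy over all procedures when a root-$n$ parameter depends on a nonparametric first step.

We prove three theorems. The first holds for a bounded scalar parameter in an arbitrary i.i.d. model. Up to an arbitrarily small loss in the exponent, a $t$-statistic with normal approximation error $n^{-\kappa}$ exists if and only if there is an estimator with bias $n^{-\kappa-1/2}$ and bounded normalized moments. The proof is constructive and preserves the influence function.

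The second and third theorems identify the exponent for two-step moment problems:

$$
\kappa=\min\left\{\frac{\alpha\beta}{2\alpha+d},\ \frac{\alpha+\gamma}{d+2(1-s)\gamma/(\beta-1)}\right\}-\frac12 . \tag{1}
$$

Here $d$ is the covariate dimension and $\alpha>0$ is the smoothness of $h_o$. The index $\beta>1$ is the smoothness of the conditional population criterion, and $0\le\gamma\le\alpha\min(1,\beta-1)$ is that of its Riesz representer. The index $s\in(0,1]$ is CLV's measure of continuity of the sample criterion. It equals $1$ for Lipschitz criteria and $1/2$ for the hit rate.

The upper bound holds for every bounded, strongly identified criterion with these indices, given a covariate density bounded above and below and a response with exponential tails. The lower bound is proved for the hit rate and for a criterion that realizes every $s$. Thus accuracy of any polynomial order is possible with a discontinuous criterion, provided $\alpha$ and $\beta$ are large enough. On the other hand, $s$ appears in (1), so roughness of the sample criterion can carry a cost that no smoothing removes.

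Section 2 sets out the models, and Section 3 states the theorems. Section 4 constructs the estimator. Section 5 treats the hit rate. Proofs are in the Appendix.

## 2 A General Class of Models

The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P\in\mathcal P$. Statistics may use auxiliary random numbers that are independent of the data. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

**Definition 1.** Let $\vartheta:\mathcal P\to\mathbb R$ be bounded.

(i) A *bias exponent* $\lambda>1/2$ is attainable if there are estimators $T_n$ such that, uniformly over $\mathcal P$,
$$|ET_n-\vartheta|=O(n^{-\lambda}),\qquad \|T_n-\vartheta\|_p=O(n^{-1/2})\quad\text{for every }p<\infty .$$

(ii) An *accuracy exponent* $\kappa'>0$ is attainable if there are statistics $(\widehat\vartheta,\widehat\sigma)$, with $\widehat\sigma$ confined to a fixed compact subset of $(0,\infty)$, such that $t_n=\sqrt n(\widehat\vartheta-\vartheta)/\widehat\sigma$ satisfies
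$$\sup_{P\in\mathcal P}\sup_z|\Pr(t_n\le z)-\Phi(z)|=O(n^{-\kappa'}).$$

In the semiparametric problem $Z=(X,Y,W)$, where $X\in[0,1]^d$, $d\ge1$, and $Y\in\mathbb R^{d_y}$. The nuisance function is $h_o(x)=E[Y|X=x]$. We are given a measurable vector-valued function $m$ and a compact convex Euclidean set $\Theta$. The parameter $\theta_o\in\Theta$ solves
$$M(\theta_o,h_o)=0,\qquad M(\theta,h)=E\,m(Z,\theta,h(X)).$$
Overidentification is allowed. Put
$$\mu(x,\theta,u)=E[m(Z,\theta,u)|X=x],\quad a(x,\theta)=\partial_u\mu(x,\theta,h_o(x)),\quad \Gamma_1=\partial_\theta M(\theta_o,h_o).$$
The usual influence function of the estimator that minimizes the norm of the sample moments is
$$\psi(Z)=-(\Gamma_1'\Gamma_1)^{-1}\Gamma_1'\{m(Z,\theta_o,h_o(X))+a(X,\theta_o)(Y-h_o(X))\}.$$

Let $\underline\alpha$ be the greatest integer strictly below $\alpha$. The Hölder ball $C^\alpha_c$ consists of the functions whose derivatives up to order $\underline\alpha$ are bounded by $c$, and whose derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $c$. By $C^0_c$ we mean the measurable functions bounded by $c$.

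## 3 The Distribution Theory

### 3.1 Accuracy and bias

**Theorem 1.** *Let $\mathcal P$ be any family of laws and $\vartheta$ any bounded real parameter.*

*(i) If $T_n$ attains the bias exponent $\lambda$, then every $\kappa'\in(0,\lambda-1/2)$ is an attainable accuracy exponent. Given any $\sigma_0>0$, the statistics can be chosen so that:*

1. *The total variation distance between the law of $t_n$ and $\mathcal N[0,1]$ is $O(n^{-\kappa'})$, uniformly in $P$.*
2. *$\Pr(|t_n|\le z)=2\Phi(z)-1+O(n^{-2\kappa'})$, uniformly in $P$ and $z>0$.*
3. *Suppose that at some $P$ we have $\sqrt n(T_n-\vartheta)-n^{-1/2}\sum_i\phi(Z_i)\to0$ in $L_2$, where $E\phi=0$ and $E\phi^2\ge\sigma_0^2$. Then $\sqrt n(\widehat\vartheta-\vartheta)=n^{-1/2}\sum_i\phi(Z_i)+o_p(1)$ and $\widehat\sigma^2\to_pE\phi^2$.*

*(ii) If $\kappa'$ is an attainable accuracy exponent, then every $\lambda\in(1/2,\kappa'+1/2)$ is an attainable bias exponent.*

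**Remark 1:** (i) No Cramér condition is imposed, and $T_n$ need not have an Edgeworth expansion. We average $T_n$ over batches and add noise from an estimated law that cancels the higher cumulants. Related devices are the inversion of Edgeworth expansions (Hall, 1983) and the smoothing of lattice statistics by noise (Lahiri, 1993).

(ii) The closest general result we know is that of Kuchibhotla, Balakrishnan and Wasserman (2023), who relate first order honest inference to vanishing median bias. Theorem 1 concerns the rate, at every polynomial order.

### 3.2 An attainable rate

**Theorem 2.** *Let $\alpha>0$, $\beta>1$, $0<s\le1$ and $0\le\gamma\le\alpha\min(1,\beta-1)$. Fix $C_0$, suppose that $\|m\|\le C_0$, and let $\mathcal P$ consist of the laws for which:*

1. *$X$ has a Lebesgue density between $1/C_0$ and $C_0$, $E[\exp(\|Y\|/C_0)|X]\le C_0$, and $h_o\in C^\alpha_{C_0}$.*
2. *$M(\theta_o,h_o)=0$, the ball of radius $1/C_0$ about $\theta_o$ lies in $\Theta$, and $\|M(\theta,h_o)\|\ge\|\theta-\theta_o\|/C_0$ on $\Theta$.*
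3. *For all $\theta\in\Theta$ and $\tau>0$,*
$$E\sup_{\|\theta'-\theta\|\le\tau,\ \|u-h_o(X)\|\le\tau}\|m(Z,\theta',u)-m(Z,\theta,h_o(X))\|^2\le C_0\tau^{2s}.$$
4. *For each $x$, $\mu(x,\cdot,\cdot)\in C^\beta_{C_0}$ on $\Theta\times\{u:\|u-h_o(x)\|\le1/C_0\}$.*
5. *For each $\theta$, $a(\cdot,\theta)\in C^\gamma_{C_0}$.*

*Let $\vartheta=e'\theta_o$ for a fixed vector $e$, and suppose that $\kappa$ in (1) is positive. Then for every $\kappa'\in(0,\kappa)$ and $\sigma_0>0$ there are $(\widehat\vartheta,\widehat\sigma)$ with properties 1 and 2 of Theorem 1(i). At every $P\in\mathcal P$ with $\mathrm{var}(e'\psi)\ge\sigma_0^2$,*
$$\sqrt n(\widehat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^ne'\psi(Z_i)+o_p(1),\qquad\widehat\sigma^2\to_p\mathrm{var}(e'\psi).$$

**Remark 2:** (i) Condition 3 is the local $L_2$ continuity condition of CLV's Theorem 3, imposed only at $h_o$. Condition 4 is a conditional version of their differentiability condition, with $\beta$ in the role of their $1+\epsilon$. No smoothness of the covariate density is required.

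(ii) When $\gamma=0$, condition 5 adds nothing, and $\kappa=\min\{\alpha\beta/(2\alpha+d),\alpha/d\}-1/2$ for every $s$. The upper limit on $\gamma$ reflects the fact that $a$ is obtained by composing $\partial_u\mu$ with $h_o$.

(iii) The inequality $\kappa>0$ is equivalent to
$$\alpha(\beta-1)>\frac d2\qquad\text{and}\qquad\alpha+\gamma>\frac d2+\frac{(1-s)\gamma}{\beta-1}. \tag{2}$$
The entropy condition $\alpha>d/(2s)$ of CLV is not needed. The first inequality in (2) is of the type known for smooth functionals in Gaussian models (Ibragimov, Nemirovskii and Khas'minskii, 1986; Nemirovski, 2000). For $s=1$, the second is the threshold of Robins et al. (2009).

### 3.3 A lower bound

Call $L_n$ *uniformly root-$n$ consistent* if
$$\lim_{C\to\infty}\limsup_n\sup_{P\in\mathcal P}\Pr(\sqrt n|L_n-\theta_o|>C)=0.$$
Some such requirement is needed, since a confidence bound that ignores the data can have exact coverage.

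**Theorem 3.** *Let $Y$ be scalar, $\Theta=[0,1]$ and $m(Z,\theta,u)=\chi(W,u)-\theta$, where either:*

*(I) $\chi(W,u)=1(W\le u)$ and $s=1/2$; or*

*(II) $\chi(W,u)=W_1\sin(W_2u+W_3)$, with $|W_1|\le1$, and $s\in(0,1]$ is arbitrary.*

*Let $\mathcal P$ be the class in Theorem 2, with $C_0$ sufficiently large.*

*(i) If $\kappa>0$, there is a constant $C$ such that, for every level $\pi\in(0,1)$, every uniformly root-$n$ consistent $L_n$, and all large $n$,*
$$\sup_{P\in\mathcal P}|\Pr(L_n\le\theta_o)-\pi|\ge n^{-\kappa}(\log n)^{-C}.$$

*(ii) If $\kappa<0$, no uniformly root-$n$ consistent estimator exists.*

**Remark 3:** (i) Take $L_n=\widehat\vartheta$ and $\pi=1/2$. Theorems 2 and 3 then show that, when $\kappa>0$, the supremum of the attainable accuracy exponents for these criteria is exactly $\kappa$.

(ii) The bound applies to all procedures, including those that smooth the criterion, iterate the bootstrap or randomize. It concerns the distance from nominal coverage, and so counts overcoverage as an error.

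## 4 Construction of the Estimator

By Theorem 1, it is enough to construct an estimator with small bias. Throughout this section the conditions of Theorem 2 hold, $\lambda=\kappa+1/2>1/2$, and $\delta>0$ is small. Put $\varepsilon_n=n^{-\delta}\log n$.

A sequence is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $P$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. When a sample is split into equal parts, leftover observations are discarded.

### 4.1 A first step with a prescribed mean

Partition $[0,1]^d$ into cubes $B$ of side $b$. Let $v_B(x)$ be the vector of monomials of degree at most $\underline\alpha$ in the coordinates of $B$ rescaled to the unit cube, set to zero outside $B$. Let $\Pi_b$ be the $L_2(P_X)$ projection onto the span of all these functions.

The matrices $S_B=b^{-d}E[v_B(X)v_B(X)']$ have eigenvalues in a known interval $[c,C]\subset(0,\infty)$. Hence $\Pi_b$ is uniformly bounded in the supremum norm, and
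$$\|h_o-\Pi_bh_o\|_\infty\le Cb^\alpha,\qquad\|a(\cdot,\theta)-\Pi_ba(\cdot,\theta)\|_\infty\le Cb^\gamma. \tag{3}$$

Split the sample into $L+1$ parts, with empirical measures $P_0,\dots,P_L$. Let $\widehat S_B$ be $b^{-d}P_0v_Bv_B'$, with any eigenvalue below $c/2$ raised to $c/2$. Define
$$\widehat k(x,x')=b^{-d}\sum_Bv_B(x)'\widehat S_B^{-1}v_B(x'),$$
$$h^{(0)}=0,\qquad h^{(l)}=h^{(l-1)}+P_l\big[\widehat k(\cdot,X)\{Y-h^{(l-1)}(X)\}\big],\qquad\widetilde h_b=h^{(L)}.$$
This is a sequential form of the Gram matrix correction of Liu, Mukherjee, Newey and Robins (2017).

**Lemma 1.** *Fix $A\ge1$ and a sufficiently large $L$. If $nb^d\ge cn^{2\delta}$, then uniformly over $\mathcal P$:*

*(a) $\|E\widetilde h_b-\Pi_bh_o\|_\infty=O(n^{-A})$.*

*(b) $\|\widetilde h_b-\Pi_bh_o\|_\infty\le C(nb^d)^{-1/2}\log n$ w.o.p.*

*(c) $\|\int w(\widetilde h_b-\Pi_bh_o)dP_X\|_p\le C_p\|w\|_\infty n^{-1/2}$ for every $p$ and every nonrandom bounded $w$.*

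*If $P$ and $w$ are fixed and $b\to0$, the integral in (c) equals $P_L[w(X)(Y-h_o(X))]+o(n^{-1/2})$ in $L_2$.*

### 4.2 A corrected criterion

We decompose the criterion according to its scale of variation in $u$. Rough components have small population means, so they tolerate a biased first step. Smooth components tolerate a noisy one. Each component therefore receives its own bandwidths.

Define
$$r=n^{-\alpha/(2\alpha+d)},\quad D=d+\frac{2(1-s)\gamma}{\beta-1},\quad b_*=n^{-1/D},\quad\tau_*=b_*^{\gamma/(\beta-1)}.$$
The restrictions on the indices give
$$nb_*^d\tau_*^{2(1-s)}=1,\quad b_*^\alpha\le\tau_*,\quad D<2\alpha+d,\quad n^{-\lambda}=\max(r^\beta,b_*^{\alpha+\gamma})\ge n^{-2\alpha/d}. \tag{4}$$

Let $\tau_j=2^{-j}$ for $0\le j\le J$, where $\tau_J\asymp n^\delta r$. Choose reciprocals of integers $b_j,b_j'$ with
$$nb_j^d\asymp n^{2\delta}\min(\tau_j,\tau_*)^{-2(1-s)},\qquad n(b_j')^d\asymp n^{2\delta}\tau_j^{-2},$$
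taking $b_j=b_0$ whenever $\tau_j\ge\tau_*$. For small $\delta$, (4) and $s>0$ imply that $b_j^\alpha$ and $(b_j')^\alpha$ are $O(r)$.

Fix an integer $R\ge\beta$. Let $K$ be a smooth kernel on $\mathbb R^{d_y}$, supported in the ball of radius $1/(2C_0)$, with integral one and vanishing moments of orders $1,\dots,R$. Write $K_\tau=\tau^{-d_y}K(\cdot/\tau)$. With convolution in $u$, put
$$m_0=K_1*m,\qquad m_j=(K_{\tau_j}-K_{\tau_{j-1}})*m\quad(j\ge1).$$

Split the sample into folds $0,\dots,R+1$, and apply Section 4.1 within folds to compute:

- the pilot $\widehat h=\widetilde h_{b_J'}$ from fold $0$;
- $f_j=\widetilde h_{b_j}$ from fold $1$;
- $g_{jl}=\widetilde h_{b_j'}$ from fold $l$, for $1\le l\le R$.

With these functions evaluated at $X$, and $\partial^k$ denoting the $k$-linear derivative in $u$, define
$$
\widehat m(Z,\theta)=\sum_{j=0}^J\Big\{m_j(Z,\theta,\widehat h)+\sum_{k=1}^R\frac1{k!}\partial^km_j(Z,\theta,\widehat h)\big[kf_j-(k-1)g_{j1}-\widehat h,\ g_{j2}-\widehat h,\dots,g_{jk}-\widehat h\big]\Big\}. \tag{5}
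$$
For $k=1$ the bracket is $[f_j-\widehat h]$. Let $\widehat M(\theta)$ be the average of (5) over fold $R+1$. The use of independent copies to estimate Taylor terms is a classical device; see Nemirovski (2000).

**Lemma 2.** *There is a constant $C_1$, not depending on $\delta$, such that for small $\delta$, uniformly over $\mathcal P$ and $\Theta$,*
$$\|E\widehat M(\theta)-M(\theta,h_o)\|=O(n^{-\lambda+C_1\delta}),\qquad\|\widehat M(\theta)-M(\theta,h_o)\|_p=O(n^{-1/2})\ \text{ for every }p.$$
*For fixed $P$ and any nonrandom $\theta_n\to\theta_o$,*
$$\widehat M(\theta_n)-M(\theta_n,h_o)=P'[m(Z,\theta_o,h_o(X))]+P''[a(X,\theta_o)(Y-h_o(X))]+o(n^{-1/2}) \tag{6}$$
*in $L_2$, where $P'$ and $P''$ are averages over two nonrandom subsets of the sample.*

### 4.3 Solving the moment equations

Solving nonlinear equations introduces a further bias, which we remove in the same way. Fix an integer $R_1\ge\lambda/\delta$. Compute independent versions $\widehat M_{-1},\widehat M_0,\dots,\widehat M_{R_1}$ from equal parts of the sample. Let $\theta^\circ$ minimize $\|\widehat M_{-1}\|$ over an $n^{-1/2}$-net of $\Theta$ of polynomial size, and put $\rho=n^{-1/2+\delta}$.

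Fix nodes in the unit ball at which interpolation by polynomials of degree at most $\underline\beta$ is uniquely solvable. Let $\widehat q_l$ interpolate $t\mapsto\rho^{-1}\widehat M_l(\theta^\circ+\rho t)$ at these nodes.

Consider the compact set of linear maps $t\mapsto\Gamma t$ with singular values in $[1/C_0,C]$, where $C$ bounds the norm of $\Gamma_1$. For a polynomial $q$ near this set, the map $t\mapsto\nabla q(0)'q(t)$ is strongly monotone on the unit ball. It has a unique zero $F(q)$ there, which is smooth in $q$ by the implicit function theorem. Using a cutoff equal to one near the set, extend $F$ to a smooth function of compact support. Define
$$T^\circ=\theta^\circ+\rho\sum_{k=0}^{R_1}\frac1{k!}F^{(k)}(\widehat q_0)[\widehat q_1-\widehat q_0,\dots,\widehat q_k-\widehat q_0].$$
If an evaluation point falls outside $\Theta$, set $T^\circ=\theta^\circ$. Finally, let $T_n$ be the average of $T^\circ$ over the $n$ cyclic shifts of the sample.

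## 5 An Example

Suppose that we observe $(X,p_L,p_U)$ with $p_L\le p_U$. Let $Y=(p_L+p_U)/2$ and
$$\theta_o=\Pr[p_L\le h_o(X)\le p_U].$$
Unlike CLV, we allow pricing errors and spreads to depend on $X$. Write $F_L,F_U$ for the conditional distribution functions of the quotes, and $f_L,f_U$ for their derivatives.

**Proposition 1.** *Let $\alpha,\beta,\gamma$ be as in Theorem 2, let $C_0$ be large, and let $\mathcal P$ consist of the laws for which:*

1. *Condition 1 of Theorem 2 holds.*
2. *$F_L(\cdot|x)$ and $F_U(\cdot|x)$ belong to $C^\beta_{C_0}$ within distance $1/C_0$ of $h_o(x)$.*
3. *$a(x)=f_L(h_o(x)|x)-f_U(h_o(x)|x)$ belongs to $C^\gamma_{C_0}$.*

*Then the conclusions of Theorems 2 and 3 hold, under the same sign conditions on $\kappa$, with*
$$\kappa=\min\left\{\frac{\alpha\beta}{2\alpha+d},\ \frac{\alpha+\gamma}{d+\gamma/(\beta-1)}\right\}-\frac12$$
*and $\psi=1(p_L\le h_o(X)\le p_U)-\theta_o+a(X)(Y-h_o(X))$.*

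The smoothness used in CLV's example corresponds to $d=1$ and $\alpha=\beta=2$. With $\gamma=0$ this gives $\kappa=3/10$. Over this class, no root-$n$ one-sided procedure reaches even the classical order $n^{-1/2}$. Raising $\beta$ to $5$ gives $\kappa=3/2$, and our symmetric intervals then have coverage error $O(n^{-3+\epsilon})$ for any preassigned $\epsilon>0$.

Roughness of the sample criterion can also decide whether root-$n$ inference is possible. Take $\alpha=\beta=\gamma=3$ and $d=11$. Every criterion satisfying Theorem 2 with $s=1$ has $\kappa=9/17-1/2>0$. The hit rate has $\kappa=12/25-1/2<0$, and so has no uniformly root-$n$ consistent estimator.

## 6 Conclusion

At the level of exponents, the accuracy of $t$-statistics is determined by attainable bias. Formula (1) gives the resulting exponent for non-smooth criteria with a conditional mean as first step.

Several matters are left open. We have not determined factors of order $n^{o(1)}$ or treated $\kappa=0$. We do not claim that the two-sided rate is optimal, or that the lower bound survives extra restrictions such as independence of errors and covariates. The construction uses the smoothness indices and many sample splits. It establishes what is attainable asymptotically, and we make no claim about moderate samples.

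## 7 Appendix

Constants may change from line to line. All variables whose moments we take below have $L_p$ norms at most polynomial in $n$. By the Cauchy–Schwarz inequality, events of negligible probability may therefore be ignored in moment calculations.

**Proof of Theorem 1(i).** Choose $\delta\in(0,1)$ with $\lambda(1-\delta)-1/2\ge\kappa'$. Let $N=\lfloor n^\delta\rfloor$ and fix a large integer $R$. Form $N$ main batches, and $R+1$ auxiliary groups of $\lfloor\sqrt N\rfloor$ batches each. All batches have the same size $n_1$, with $n_1N/n\to1$. Compute $T_{n_1}$ independently on every batch.

The variables $U=\sqrt{n/N}(T_{n_1}-ET_{n_1})$ are i.i.d. and centered, with bounded moments of every order. If $\overline T$ is the average over the main batches, then
$$S:=\sqrt n(\overline T-ET_{n_1})=N^{-1/2}\sum_{i\le N}U_i.$$

*The noise.* Let $k_j$ be the $j$th cumulant of $U$. For $2\le j\le R$ and $0\le l\le R$, let $\widehat k_{jl}$ be Fisher's unbiased $k$-statistic from group $l$. It is shift invariant, so it can be computed without knowing $ET_{n_1}$. It is a $U$-statistic with polynomial kernel, so $\|\widehat k_{jl}-k_j\|_p=O(N^{-1/4})$ for every $p$. Thus $|\widehat k_{jl}-k_j|\le N^{-1/5}$ w.o.p.

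Let $\widehat v$ be $\widehat k_{20}$, truncated above at a constant exceeding $1+\sup k_2$. Set
$$\widehat\sigma^2=\max(\widehat v+N^{-1/10},\sigma_0^2),\qquad\omega^2=\widehat\sigma^2-\widehat v,$$
$$A_l(t)=-\frac{\widehat vt^2}2-\sum_{j=2}^R\widehat k_{jl}N^{1-j/2}\frac{(it)^j}{j!}\qquad(1\le l\le R).$$
Let $q$ be the real function with Fourier transform
$$\int e^{itz}q(z)dz=e^{-\omega^2t^2/2}\sum_{k=0}^R\frac1{k!}\prod_{l=1}^kA_l(t).$$
Then $\int q=1$. Draw $\xi$ from the density proportional to $\max(q,0)$, and put $\widehat\vartheta=\overline T+\xi/\sqrt n$.

*The distribution.* Condition on group $0$, on the event $|\widehat v-k_2|\le N^{-1/5}$. Since $\omega\ge N^{-1/20}$, the coefficients of $A_l$ as a polynomial in $\omega t$ are $O(N^{-1/10})$ w.o.p. In that case $q(z)$ is the $\mathcal N[0,\omega^2]$ density multiplied by $1+H(z/\omega)$, where $H$ has degree at most $R^2$ and coefficients $O(N^{-1/10})$. So $q$ is positive for $|z|\le\omega\log N$, and its negative part has negligible mass. The density of $\xi$ given group $0$ is therefore within negligible $L_1$ distance of $\overline q=E[q\,|\,\text{group }0]$.

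Write $A(t)=E[A_l(t)\,|\,\text{group }0]$. The groups are independent, so the convolution of $\overline q$ with the law of $S$ has transform
$$Ee^{itS}\,e^{-\omega^2t^2/2}\sum_{k=0}^RA(t)^k/k!. \tag{7}$$
For $|t|\le\omega^{-1}\log N$ we have $|A(t)|\le CN^{-1/10}(\log N)^R$. Taylor expansion of the log characteristic function of $U$ gives
$$\log Ee^{itS}=-\widehat vt^2/2-A(t)+O\big(N(|t|/\sqrt N)^{R+1}\big).$$
On this range, (7) therefore equals $e^{-\widehat\sigma^2t^2/2}\{1+O(N^{-R/10})\}$. Outside it, both (7) and $e^{-\widehat\sigma^2t^2/2}$ have negligible absolute integrals.

By Fourier inversion, the convolution is uniformly within $O(N^{-R/10})$ of the $\mathcal N[0,\widehat\sigma^2]$ density. That normal law has negligible mass outside $[-\log N,\log N]$. Hence the conditional law of $S+\xi$ is within $O(N^{-R/11})$ of it in total variation.

Choose $R$ with $\delta R/11\ge2\kappa'$. The conditional law of $t_n$ is then within $O(n^{-2\kappa'})$ of $\mathcal N[B,1]$, where
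$$B=\sqrt n(ET_{n_1}-\vartheta)/\widehat\sigma=O(n^{-\kappa'}).$$
This gives property 1. It also gives property 2, because $\Phi(z-B)-\Phi(-z-B)$ is even in $B$ and has bounded second derivative.

For property 3, the centered remainders of the batches are independent and tend to zero in $L_2$. Thus $S=n^{-1/2}\sum_i\phi(Z_i)+o_p(1)$ and $k_2\to E\phi^2\ge\sigma_0^2$. It follows that $\omega\to_p0$, $\xi\to_p0$ and $\widehat\sigma^2\to_pE\phi^2$. ∎

**Proof of Theorem 1(ii).** Suppose that $\widehat\sigma\in[\sigma_-,\sigma_+]$. Form three groups of $N=\lfloor n^\delta\rfloor$ batches of size $n_1=\lfloor n/(3N)\rfloor$. Let $(\widehat\vartheta_i,\widehat\sigma_i,t_i)$ refer to batch $i$. Let $\epsilon=Cn_1^{-\kappa'}$ bound the error of the normal approximation, and take $\delta$ so small that $\epsilon\log n=o(N^{-1/2})$.

Let $\vartheta^\circ$ be a median of the estimates in the first group, projected onto a bounded interval containing the range of $\vartheta$. Put $\Delta=\sqrt{n_1}(\vartheta-\vartheta^\circ)$. Hoeffding's inequality gives
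$$\Pr(|\Delta|>x)\le2\exp\{-2N(\Phi(x/\sigma_+)-1/2-\epsilon)_+^2\}.$$
So $|\Delta|\le1$ w.o.p., and $\|\Delta\|_p=O(N^{-1/2})$ for every $p$.

In the second group, truncate
$$\sqrt{n_1}(\widehat\vartheta_i-\vartheta^\circ)/\widehat\sigma_i=t_i+\Delta/\widehat\sigma_i$$
at $\pm\log n$, and call the average $\overline U$. The truncated value of $t_i$ has mean $O(\epsilon\log n)$ and bounded variance. Also $\Pr(|t_i|>\log n-1/\sigma_-)=O(\epsilon)$. Hence, when $|\Delta|\le1$,
$$E[\overline U|\vartheta^\circ]=\Delta E[1/\widehat\sigma_i]+O(\epsilon\log n).$$
Bernstein's inequality then yields $\|\overline U\|_p=O(N^{-1/2})$.

From the third group compute
$$V=\sigma_-\sum_{k=0}^N\prod_{i=1}^k(1-\sigma_-/\widehat\sigma_i).$$
Summing geometric series shows that $0\le V\le\sigma_+$ and that $EV-1/E[1/\widehat\sigma_i]$ is negligible. Thus $T_n=\vartheta^\circ+n_1^{-1/2}\overline UV$ has $L_p$ error $O(n^{-1/2})$ and bias $O(n_1^{-1/2-\kappa'}\log n)$. Since $\delta$ can be arbitrarily small, the result follows. ∎

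**Proof of Lemma 1.** We may treat $Y$ coordinatewise. Write $\Pi=\Pi_b$ and $\Lambda w=\int\widehat k(\cdot,x)w(x)dP_X(x)$. The operator $\Lambda$ is self-adjoint in $L_2(P_X)$ and satisfies $\Lambda\Pi=\Lambda$.

By Bernstein's inequality and a union bound, $\max_B\|\widehat S_B-S_B\|\le C\varepsilon_n$ w.o.p. On this event $\Pi-\Lambda$ has norm at most $C\varepsilon_n$ as an operator in the supremum norm.

Put $\xi_l=(P_l-P)[\widehat k(\cdot,X)\{Y-h^{(l-1)}(X)\}]$. This has mean zero given parts $0,\dots,l-1$. The recursion reads
$$h^{(l)}-\Pi h_o=(\Pi-\Lambda)(h^{(l-1)}-\Pi h_o)+\xi_l,$$
and so
$$\widetilde h_b-\Pi h_o=-(\Pi-\Lambda)^L\Pi h_o+\sum_{l=1}^L(\Pi-\Lambda)^{L-l}\xi_l. \tag{8}$$
Taking $L\ge2$ with $\delta L>A$ proves (a).

Induction on $l$ and Bernstein's inequality show that, w.o.p., each $h^{(l)}$ is bounded by a constant and $\|\xi_l\|_\infty\le C(nb^d)^{-1/2}\log n$. This proves (b).

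The integral of $w$ against the $l$th summand in (8) is
$$(P_l-P)\big[(\Lambda(\Pi-\Lambda)^{L-l}w)(X)\{Y-h^{(l-1)}(X)\}\big].$$
By Rosenthal's inequality, applied conditionally, its $L_p$ norm is $O(\varepsilon_n^{L-l}\|w\|_\infty n^{-1/2})$. This proves (c), and shows that only $l=L$ matters to first order.

When $b\to0$, we have $\|h^{(L-1)}-h_o\|_\infty=o(1)$ w.o.p. Moreover $\Pi w\to w$ in $L_2(P_X)$, because continuous functions are dense. The last assertion follows by computing the conditional variance of the difference. ∎

**Proof of Lemma 2.** Define $\mu_j$ from $\mu$ as $m_j$ was defined from $m$, and suppress $x$ and $\theta$ where possible. Condition 4 and the vanishing moments of $K$ give, for $\|u-h_o\|\le1/(4C_0)$ and $k\le R+1$,
$$\|\partial^k\mu_j(u)\|\le C\tau_j^{\beta-k}, \tag{9}$$
$$\Big\|\sum_{i\le j}\partial^k\mu_i(u)-\partial^k\mu(u)\Big\|\le C\tau_j^{\beta-k}\qquad(k=0,1). \tag{10}$$
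By (3) and Lemma 1(b), w.o.p.,
$$\|\widehat h-h_o\|_\infty\le C\varepsilon_n\tau_J,\quad\|g_{jl}-\widehat h\|_\infty\le C\varepsilon_n\tau_j,\quad\|f_j-\widehat h\|_\infty\le C\varepsilon_n\tau_j^{1-s}. \tag{11}$$

Let $\overline m$ be (5) with $f_j$ replaced by $\Pi_{b_j}h_o$ and $g_{jl}$ by $\Pi_{b_j'}h_o$. Let $P'$ be the average over fold $R+1$, and let $P$ integrate over a fresh observation. Then
$$\widehat M-M=(P\overline m-M)+P(\widehat m-\overline m)+(P'-P)\widehat m. \tag{12}$$
The last term has mean zero. Given $\widehat h$, the arguments of each multilinear form in (5) are independent. By Lemma 1(a) with $A$ large, the middle term has mean $O(n^{-\lambda})$.

*The first term.* Put $e_j=\Pi_{b_j}h_o-h_o$ and $e_j'=\Pi_{b_j'}h_o-h_o$. Let $Q_j$ be the Taylor polynomial of degree $R$ of $\mu_j$ at $\widehat h$. Integrating level $j$ of $\overline m$ over $Z$ given $X$ yields
$$Q_j(h_o+e_j')+\partial Q_j(h_o+e_j')[e_j-e_j'].$$
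Replacing $Q_j$ by $\mu_j$ costs $O(\tau_j^{\beta-R-1}\tau_J^{R+1})$, and these errors sum to $O(\tau_J^\beta)$. Expanding about $h_o$ then gives
$$\mu_j(h_o)+\partial\mu_j(h_o)e_j+O\big(\tau_j^{\beta-2}\{(b_j')^{2\alpha}+b_j^{2\alpha}\}\big). \tag{13}$$

In the rest of this step, $\lesssim$ hides factors of order $n^{C\delta}$, with $C$ independent of $\delta$. These also absorb the number of levels. By (10), the leading terms in (13) sum and integrate to $M+O(\tau_J^\beta)$, and $\tau_J^\beta\lesssim r^\beta$.

A power of $\tau$ attains its maximum over an interval at an endpoint. Applying this on $[r,1]$ gives
$$\tau_j^{\beta-2}(b_j')^{2\alpha}\lesssim\tau_j^{\beta-2}(n\tau_j^2)^{-2\alpha/d}\le\max(r^\beta,n^{-2\alpha/d})\le n^{-\lambda}.$$

If $\tau_j<\tau_*$, then $b_j\le Cb_j'$, so this bounds the whole remainder in (13). For the linear term, the same argument on $[r,\tau_*]$ gives
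$$\|\partial\mu_j(h_o)e_j\|\lesssim\tau_j^{\beta-1}\big(n\tau_j^{2(1-s)}\big)^{-\alpha/d}\le\max(r^\beta,b_*^{\alpha+\gamma})=n^{-\lambda}.$$

If $\tau_j\ge\tau_*$, then $b_j=b_0\lesssim b_*$. Here $\tau_j^{\beta-2}b_*^{2\alpha}\le b_*^{\alpha+\gamma}$: use $\gamma\le\alpha$ when $\beta\ge2$, and $b_*^\alpha\le\tau_*$ when $\beta<2$. By (10), the linear terms of these levels sum to
$$\big\{a+O\big(\max(\tau_*,\tau_J)^{\beta-1}\big)\big\}e_0.$$
Orthogonality and (3) give
$$\Big\|\int ae_0\,dP_X\Big\|=\Big\|\int(a-\Pi_{b_0}a)e_0\,dP_X\Big\|\lesssim b_*^{\alpha+\gamma}.$$
The other part is $\lesssim b_*^{\alpha+\gamma}+r^\beta$. We conclude that $\|P\overline m-M\|=O(n^{-\lambda+C_1\delta})$ w.o.p. This proves the bias bound. For small $\delta$, the term is $o(n^{-1/2})$.

*The second term.* In each multilinear form, replace the arguments by their counterparts in $\overline m$ one at a time, starting with the first. Each difference is a combination of integrals of the form in Lemma 1(c), with a weight independent of the fold concerned.

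Every argument that remains in the weight is $O(\varepsilon_n\tau_j)$ w.o.p., since $f_j$ is replaced first. By (9), the weight for level $j$ and order $k$ is $O(\tau_j^{\beta-1}\varepsilon_n^{k-1})$. Since $\sum_j\tau_j^{\beta-1}<\infty$, we obtain, in every $L_p$,
$$P(\widehat m-\overline m)=\sum_{j\le J}\int\partial\mu_j(x,\theta,\widehat h)(f_j-\Pi_{b_j}h_o)dP_X+O(\varepsilon_nn^{-1/2}).$$
The $j$th summand is $O(\tau_j^{\beta-1}n^{-1/2})$ in $L_p$.

Now fix $P$ and let $\theta_n\to\theta_o$. For fixed $j$ the weight converges uniformly, w.o.p., to $\partial\mu_j(x,\theta_o,h_o(x))$. These limits sum to $a(x,\theta_o)$. Lemma 1 and the summable bound give the second term on the right of (6).

*The third term.* The terms of (5) without derivatives sum to $(K_{\tau_J}*m)(Z,\theta,\widehat h)$. This is bounded. By condition 3, it is within $C(\tau_J+\|\theta-\theta_o\|)^s$ of $m(Z,\theta_o,h_o)$ in $L_2(P)$.

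For $k\ge1$, the derivatives of the kernels integrate to zero, so we may subtract $m(Z,\theta,h_o)$ inside the convolution. Condition 3 shows that $\partial^km_j(Z,\theta,\widehat h)$ has $L_2(P)$ norm $O(\tau_j^{s-k})$. Its supremum is $O(\tau_j^{-k})$. By (11), all derivative terms of (5) together have $L_2(P)$ norm $O(J\varepsilon_n)=o(1)$ and supremum $O(r^{-s})=o(\sqrt n)$.

Bernstein's inequality, conditional on the other folds, gives $\|(P'-P)\widehat m\|_p=O(n^{-1/2})$. The $L_2(P)$ bounds give the first term on the right of (6). ∎

**Proof of Theorem 2.** By Lemma 2, Markov's inequality and a union bound, the error of $\widehat M_{-1}$ on the net is at most $n^{-1/2+\delta/2}$ w.o.p. Conditions 2 and 4 then give $\|\theta^\circ-\theta_o\|\le Cn^{-1/2+\delta/2}$. Condition on such a $\theta^\circ$, and put $t_o=(\theta_o-\theta^\circ)/\rho=o(1)$.

Let $q_*$ interpolate $t\mapsto\rho^{-1}M(\theta^\circ+\rho t,h_o)$. By condition 4, the interpolation error on the unit ball is $O(\rho^{\beta-1})$. Thus $q_*$ differs by $o(1)$ from $t\mapsto\Gamma_1t$, whose singular values are at least $1/C_0$ by condition 2. Also $q_*(t_o)=O(\rho^{\beta-1})$. Strong monotonicity gives
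$$\theta^\circ+\rho F(q_*)=\theta_o+O(\rho^\beta),\qquad\rho^\beta\le n^{-\lambda+\beta\delta}. \tag{14}$$

Let $\overline q=E[\widehat q_l|\theta^\circ]$. Lemma 2 gives
$$\|\widehat q_l-q_*\|_p=O(n^{-\delta}),\qquad\rho\|\overline q-q_*\|=O(n^{-\lambda+C_1\delta}).$$
Given $\widehat q_0$, the sum defining $T^\circ$ has expectation equal to the Taylor polynomial of $F$ at $\widehat q_0$, evaluated at $\overline q$. Hence
$$E[T^\circ|\theta^\circ]=\theta^\circ+\rho F(\overline q)+O(n^{-\delta R_1})=\theta_o+O(n^{-\lambda+(C_1+\beta)\delta}).$$

A first order expansion and (14) also give, for small $\delta$ and in every $L_p$,
$$T^\circ-\theta_o=F'(q_*)[\rho(\widehat q_1-q_*)]+o(n^{-1/2}).$$
In particular, $\|T^\circ-\theta_o\|_p=O(n^{-1/2})$ uniformly.

For fixed $P$, (6) shows that $\rho(\widehat q_1-q_*)$ equals, up to $o(n^{-1/2})$ in $L_2$, the constant polynomial given by the two averages in (6). The derivative of $F$ at $t\mapsto\Gamma_1t$, in the direction of a constant $\nu$, is $-(\Gamma_1'\Gamma_1)^{-1}\Gamma_1'\nu$.

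Averaging over cyclic shifts preserves the bias and the $L_p$ bounds, and turns every subset average into the full sample average. So $T_n$ has influence function $\psi$ in the $L_2$ sense. Choose $\delta$ with $\lambda-(C_1+\beta)\delta>\kappa'+1/2$, and apply Theorem 1(i) to $e'T_n$. ∎

**Proof of Theorem 3.** *Step 1: a submodel.* Choose $w^+,w^-$ such that $\chi(w^+,u)=1$ and $\chi(w^-,u)=0$ for $|u|\le1/2$. In case (I) take $w^\pm=\mp1$. In case (II) take $w^+=(1,0,\pi/2)$ and $w^-=0$.

Let $X$ be uniform. Given $X=x$, an observation is of one of two types.

- *Type A*, with probability $1/2$: $Y=0$ and $W\sim F_x$, where $F_x$ does not charge $w^\pm$.
- *Type B*: $W=w^\pm$ with probabilities $1/4\pm t$, and $Y\sim\mathcal N[2h(x),1]$.

Then $h_o=h$. With $\Psi(x,u)=\int\chi(w,u)dF_x(w)$,
$$\theta_o=\tfrac14+t+\tfrac12\int\Psi(x,h(x))dx.$$

*Step 2: reduction to two priors.* Suppose that we have priors $0$ and $1$ on $(h,F)$, and numbers $\theta_n$, $\Delta_n>0$ and $\nu_n\to0$, with the following properties for $|t|\le1/8$.

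- Outside prior probability $\nu_n$, the law belongs to $\mathcal P$.
- Outside the same exceptional sets, $\theta_o-t\in[\theta_n-C\Delta_n,\theta_n]$ under prior $0$, and $\theta_o-t\ge\theta_n+\Delta_n$ under prior $1$.
- The mixture laws $Q_{0,t}$ and $Q_{1,t}$ of the sample are within $\nu_n$ in total variation.

If $\sqrt n\Delta_n\to\infty$, a uniformly root-$n$ consistent estimator would distinguish $Q_{0,0}$ from $Q_{1,0}$ with vanishing error, which is impossible.

Suppose instead that $\sqrt n\Delta_n\to0$ and $\nu_n=o(\sqrt n\Delta_n)$. Let $\epsilon_n$ be the maximal coverage error of $L_n$. Then
$$Q_{0,t}(L_n\le\theta_n+t)\ge\pi-\epsilon_n-\nu_n,\qquad Q_{1,t}(L_n\le\theta_n+t+\Delta_n)\le\pi+\epsilon_n+\nu_n.$$
Therefore
$$Q_{0,t}(\theta_n+t<L_n\le\theta_n+t+\Delta_n)\le2\epsilon_n+3\nu_n. \tag{15}$$

Let $N_\pm$ count the observations with $W=w^\pm$. For large $C$, the event
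$$\mathcal E=\{|L_n-\theta_n|\le C/\sqrt n,\ |N_+-N_-|\le C\sqrt n\}$$
eventually has $Q_{0,0}$ probability at least $1/2$. On $\mathcal E$, for $|t|\le2C/\sqrt n$,
$$\frac{dQ_{0,t}}{dQ_{0,0}}=(1+4t)^{N_+}(1-4t)^{N_-}\ge e^{4t(N_+-N_-)-16nt^2}\ge c>0.$$
Sum (15) over the $O(1/(\sqrt n\Delta_n))$ multiples $t$ of $\Delta_n$ in this range. The corresponding events cover $\mathcal E$, so $1/2\le C(\epsilon_n+\nu_n)/(\sqrt n\Delta_n)$. Hence
$$\epsilon_n\ge c\sqrt n\Delta_n. \tag{16}$$

We now give one pair of priors for each term in (1). Fix a smooth $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$, $\int\varphi=0$, and $|\varphi|=1$ on a set of measure at least $1/2$. For a partition into cubes $B$ of side $b$, let $\varphi_B$ be its copy on $B$, with the same height. In both constructions
$$h=\eta\sum_B\zeta_B\varphi_B,$$
with i.i.d. coefficients $\zeta_B$. In particular, $\int h=0$.

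*Step 3: the first exponent.* This construction is in the spirit of Lepski, Nemirovski and Spokoiny (1999). Put
$$\ell=\log n,\quad b\asymp n^{-1/(2\alpha+d)},\quad\eta=b^\alpha/\ell^2,\quad\omega=\ell/\eta,\quad A=\omega^{-\beta}\ell^{-2\gamma-2}.$$
In case (I), give $F_x$ the density $1-A\omega\sin(\omega w)$ on $[-1/2,1/2]$. In case (II), let $F_x$ be the point mass at $(A,\omega,\pi/2)$. In both cases, for $|u|\le1/2$, $\Psi$ is $A\cos(\omega u)$ plus an affine function of $u$.

Under prior $0$, $\zeta_B$ is standard normal. Under prior $1$, its density relative to the standard normal is
$$\frac{1+\cos\ell\zeta}{1+e^{-\ell^2/2}}.$$
Under either prior, $\max_B|\zeta_B|\le\ell$ w.o.p. Conditions 1, 2 and 4 of Theorem 2 then hold. Condition 3 follows from the bounded density in case (I), and from $A\min(2,\omega\tau)\le2\tau^s$ in case (II).

On $B$, the nonconstant part of $a$ is $-\frac12A\omega\sin(\ell\zeta_B\varphi_B)$. Its $C^\gamma$ norm is $O(A\omega\ell^{2\gamma+2}b^{-\gamma})$, which is $o(1)$ because $\gamma\le\alpha(\beta-1)$. This verifies condition 5.

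The random part of $\theta_o$ is $A/2$ times the average over cubes of $H(\zeta_B)$, where $H(z)=\int\cos(\ell z\varphi(x))dx$. For standard normal $\zeta$,
$$E[\cos(\ell\zeta\varphi)\cos(\ell\zeta)]=\tfrac12\big\{e^{-\ell^2(1-\varphi)^2/2}+e^{-\ell^2(1+\varphi)^2/2}\big\}\ge\tfrac12\,1(|\varphi|=1).$$
So the mean of $H$ under prior $1$ exceeds that under prior $0$ by at least $1/4-o(1)$. By Hoeffding's inequality, the separation in Step 2 holds w.o.p. with $\Delta_n=A/20$.

Condition on the covariates and types. W.o.p. every cube contains at most $2nb^d$ observations, and $nb^d\eta^2\to0$. Under prior $0$, the posterior of $\zeta_B$ is then normal with variance at least $1/2$. The posterior mean of $\cos\ell\zeta_B$ is at most $e^{-\ell^2/4}$ in absolute value. Hence the likelihood ratio of the two mixtures in each cube is $1+O(e^{-\ell^2/4})$.

Thus $\nu_n$ is negligible, and $\Delta_n$ is of order $n^{-\alpha\beta/(2\alpha+d)}$ divided by a power of $\log n$.

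*Step 4: the second exponent.* As in Robins et al. (2009), we correlate the perturbations of $h_o$ and $a$. Here we also localize the perturbation of $a$ at scale $\tau$ in $u$, which makes it harder to detect when $s<1$. Put
$$b\asymp(n\log n)^{-1/D},\qquad\tau=b^{\gamma/(\beta-1)}\ge b^\alpha,\qquad0<\eta\le cb^\alpha,$$
where $c$ is small. The $\zeta_B$ are now random signs. Put $\zeta_B'=-\zeta_B$ under prior $0$, and $\zeta_B'=\zeta_B$ under prior $1$. For $x\in B$, define $F_x$ as follows.

- In case (I), let $G$ be smooth and odd, supported in $(-1/2,1/2)$, with $G'(0)=1$. Give $F_x$ the density $1+c\zeta_B'\varphi_B(x)\tau^{\beta-1}G'(w/\tau)$ on $[-1/2,1/2]$.
- In case (II), let $G=\sin$. Give the points $(\pm\tau^s,1/\tau,0)$ the probabilities $\{1\pm c\zeta_B'\varphi_B(x)\tau^{\beta-s}\}/2$.

In both cases, for $|u|\le1/2$, $\Psi$ is a fixed affine function of $u$ plus
$$c\zeta_B'\varphi_B(x)\tau^\beta G(u/\tau).$$
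Conditions 1–4 are checked as in Step 3. The nonconstant part of $a$ is $\frac c2\zeta_B'b^\gamma\varphi_BG'(\eta\zeta_B\varphi_B/\tau)$. Since $\eta\le c\tau$, condition 5 holds.

Because $G$ is odd, $\theta_o$ is constant under each prior. The two values differ by $\Delta_n\asymp\tau^{\beta-1}\eta$.

Condition again on the covariates and types. Let a given cube contain $n_A$ observations of type A and $n_B$ of type B. The joint density of its type A data, given $\zeta'$, can be written $\overline p_A(1+\zeta'U)$, where $\overline p_A$ is the average over the two signs. Similarly, write $\overline p_B(1+\zeta V)$ for its type B data. The two mixtures in this cube are
$$\overline p_A\overline p_B(1\mp UV).$$
Each has chi-square divergence $\int U^2\overline p_A\int V^2\overline p_B$ from $\overline p_A\overline p_B$.

Each of these two integrals is at most the squared Hellinger distance $\int(\sqrt{p_+}-\sqrt{p_-})^2$ between the laws for the two signs. That distance is subadditive over independent observations. For one type A observation it is $O(\tau^{2(\beta-s)})$ in both cases, and for one type B observation it is $O(\eta^2)$.

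No observation has both types, so $E[n_An_B]\le(nb^d)^2$. Bound the Kullback–Leibler divergence in each cube by the chi-square divergence, sum over the cubes, and average over the covariates and types. Pinsker's inequality and the triangle inequality show that we may take
$$\nu_n^2=Cb^{-d}(nb^d)^2\tau^{2(\beta-s)}\eta^2\asymp n\Delta_n^2\cdot nb^d\tau^{2(1-s)}\asymp\frac{n\Delta_n^2}{\log n}.$$
For $\eta=cb^\alpha$ we have $\Delta_n\asymp(n\log n)^{-(\alpha+\gamma)/D}$.

*Step 5: conclusion.* If $\kappa>0$, both constructions have $\sqrt n\Delta_n\to0$ and $\nu_n=o(\sqrt n\Delta_n)$. Applying (16) to each proves (i).

If $\alpha\beta/(2\alpha+d)<1/2$, Step 3 has $\sqrt n\Delta_n\to\infty$. If $(\alpha+\gamma)/D<1/2$, decrease $\eta$ in Step 4 until $\sqrt n\Delta_n\asymp(\log n)^{1/4}$. In either case $\nu_n\to0$, and Step 2 proves (ii). ∎

**Proof of Proposition 1.** Take $m=1(p_L\le u\le p_U)-\theta$ and $\Theta=[-1,2]$. Near $h_o(x)$,
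$$\mu(x,\theta,u)=F_L(u|x)-F_U(u|x)-\theta.$$
The indicator can change within distance $\tau$ of $h_o(X)$ only if a quote lies there, and this has probability $O(\tau)$. So the conditions of Theorem 2 hold with $s=1/2$ and a larger constant.

For the lower bound, transform the observations used in case (I) of Theorem 3 as follows.

- For type A, put $(p_L,p_U)=(W,4-W)$.
- For $W=w^-$, put $p_L=p_U=Y-2$.
- For $W=w^+$, take mid-point $Y-2$ and half-spread $|Y-2|+1$.

The new mid-point has conditional mean $h$. For $|u|\le1/2$, the conditional probability of a hit is $1/4+t+\Psi(x,u)/2$. The observations with $W=w^-$ add the same smooth function to $F_L$ and $F_U$, and so contribute nothing to $a$.

The transformed laws therefore satisfy the conditions of the proposition and have the same $\theta_o$. The proof of Theorem 3 used only this submodel, so it applies to any statistic of the transformed data. ∎
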